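# Fitting the tables of a Bayesian network to small marginals: a treewidth dichotomy for minor-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to choose the conditional probability tables of a given Bayesian network on $m$ attributes so that every itemset with at most $k$ items has nearly the right probability. For fixed $k$, domain size and treewidth of the moral graph, we give a polynomial-time algorithm whose largest error is at most a constant times the best possible, plus $\varepsilon$. The constant does not depend on $m$, and the data may be arbitrary. We then consider planar networks of degree three with binary attributes. Unless NP = RP, whenever $\alpha+\beta<1$ there is a constant accuracy to which no polynomial-time algorithm can match all pairwise marginals from $m^{\alpha}$ records. This holds even if the algorithm knows the true structure, the records are complete and noise free, and it may add $m^{\beta}$ edges. With unlimited time, $O(\log m)$ records suffice. For bounded in-degree and any minor-closed class of skeletons, the number of records needed in polynomial time is thus either logarithmic or, unless NP = RP, almost linear, according to whether the class has bounded treewidth.

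## 1 Introduction

Jaroszewicz et al. (2009) proposed to use a Bayesian network as background knowledge in pattern mining. An itemset is interesting when its frequency in the data differs from its probability in the network. The user inspects such itemsets and revises the network until none is left. The result is a model whose marginals can be trusted.

At every step the user must decide whether an edge is missing or only the tables are wrong. In that framework the tables are usually obtained by counting. Its authors note that a rare parent configuration can spoil their guarantees, and they judge the effect to be limited in practice. We ask the underlying question. Can one efficiently choose tables that leave no interesting small itemset, whenever such tables exist?

Estimating the tables of a known structure from complete data is regarded as the easiest learning task for Bayesian networks. Its usual guarantees, however, need about as many records as there are attributes. Small marginals can be estimated from $O(\log m)$ records. We determine when, for minor-closed classes of graphs, an efficient algorithm can work with so few.

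1. **Bounded treewidth (Theorem 1).** Fix the itemset size, the domain size and the treewidth of the moral graph. For arbitrary data, the largest interestingness can be minimized in polynomial time up to a constant factor and an additive $\varepsilon$. No positivity is assumed, and some attributes may be hidden.

2. **Planar networks (Theorem 2).** Assume NP ≠ RP and let $\alpha+\beta<1$. For some constant $\varepsilon>0$, no polynomial-time algorithm can match all pairwise marginals within $\varepsilon$ from the true structure and $m^\alpha$ clean records, while adding at most $m^\beta$ edges. This holds for binary attributes and planar structures of degree three.

3. **A dichotomy (Theorem 3).** For bounded in-degree and a minor-closed class of skeletons, one of these two cases always applies.

The second result shows an exponential gap between the records needed with and without a bound on time. It also shows that an automatic discovery process can be forced to add many edges to a network that is already correct.

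The results are theoretical. The constant and the exponent of the running time in Theorem 1 are large. Theorem 2 is a worst-case statement, and it does not apply to algorithms that discard the given structure.

Section 2 reviews earlier work, Sect. 3 fixes notation, and Sect. 4 states the problems. Section 5 presents the algorithm, Sect. 6 the hard networks, and Sect. 7 the dichotomy. Section 8 concludes. The two main proofs are in the Appendix.

## 2 Previous work

### 2.1 Estimating tables for a known structure

Dasgupta (1997) bounded the sample complexity of learning the tables of a fixed structure. For bounded in-degree and domain size, $\tilde O(m/\varepsilon^2)$ records suffice to learn the whole distribution within total variation $\varepsilon$ in polynomial time (Bhattacharyya et al. 2020). Cheng et al. (2018) handle corrupted records, under lower bounds on the probabilities of parent configurations. These sample bounds are at least linear in $m$.

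Greiner et al. (1997) proposed to judge a network by its answers to queries. They showed that finding the best tables for a given list of labelled queries is NP-hard. This is the closest earlier hardness result. Ours holds for complete records drawn from a network with the given structure, for pairwise marginals, and with a constant tolerance.

### 2.2 Learning for small marginals

Bresler and Karzand (2020) studied the learning of tree Ising models under the error on small marginals. Boix-Adserà et al. (2021) obtained a constant-factor approximation for that error, and showed that the maximum likelihood tree can be arbitrarily suboptimal. They also learn the tree, which we do not. Their models are binary trees without external fields, whereas Theorem 1 covers arbitrary tables on any given structure of bounded treewidth.

Treewidth also governs the complexity of inference (Chandrasekaran et al. 2008; Kwisthout et al. 2010). Those lower bounds do not apply here, since the marginals of any network can be estimated to additive accuracy by sampling.

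### 2.3 Sources of the techniques

The algorithm uses the decomposition trees of Darwiche (2001), the maximum-volume principle (Goreinov and Tyrtyshnikov 2001), and discretization along a tree (Bienstock and Muñoz 2018). Cedillo Vayson de Pradenne and Cotler (2026) use an optimization along a tree for proper learning of quantum tensor networks. The error bounds of Savostyanov (2014) for maximum-volume interpolation of tensors grow with the number of variables. Our weighted pivoting rule avoids such growth.

The hardness proof uses zero-knowledge probabilistically checkable proofs (Kilian et al. 1997). Our proof system is an elementary instance of the secret-sharing methods of Ishai et al. (2003, 2007). Ullman and Vadhan (2011) used the PCP theorem to extract information from approximate pairwise marginals, in a lower bound for private synthetic data. Gaps between statistical and computational sample complexity were found for concept learning by Decatur et al. (1999), and were based on NP-hardness by Blanc et al. (2025).

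## 3 Definitions and notation

Let $Z$ be a set of $m$ attributes, each with at most $r$ values. An *itemset* $C$ assigns values to some attributes, and $|C|$ is their number.

A *structure* $G$ is a directed acyclic graph on $Z$. The *family* of an attribute consists of the attribute and its parents. The *skeleton* of $G$ is its underlying undirected graph. The *moral graph* joins any two members of a family. A choice $\theta=(\theta_v)_{v\in Z}$ of conditional probability tables defines the distribution $Q_\theta=\prod_v\theta_v$. Tables may contain zeros.

For distributions $P$ and $Q$, put

$$\Delta_k(P,Q)=\max_{1\le |C|\le k}|P(C)-Q(C)|.$$

If $P$ is the distribution of a database, then $\Delta_k(P,Q_\theta)$ is the largest interestingness of an attribute set of size at most $k$, in the sense of Jaroszewicz et al. (2009). When only some attributes are observed, all itemsets are restricted to those attributes.

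## 4 Framework for fitting tables to small marginals

**Definition 1** In the *repair problem* we are given $G$ and the numbers $P(C)$ for $|C|\le k$. We seek tables whose error is close to

$$\mathrm{OPT}_k(G,P)=\min_\theta\Delta_k(P,Q_\theta).$$

A large value of $\mathrm{OPT}_k$ means that the structure must change. A large error of the counted tables does not mean this.

Consider the chain $A_1\to\dots\to A_m$. Suppose that in the data every $A_i$ is a copy of one fair bit, flipped independently with a small probability $\delta$. Tables that copy each attribute to the next show that $\mathrm{OPT}_2\le2\delta$. The counted tables give $A_1$ and $A_m$ correlation $(1-2\delta)^{2(m-1)}$, while the data give $(1-2\delta)^2$. For a long chain the pair $A_1A_m$ therefore has interestingness close to $1/4$, although other tables would almost remove it.

**Definition 2** In the *learning problem* we are given $G$, an accuracy $\varepsilon$, and $N$ independent complete records from an unknown network $Q$ with structure $G$. We must output tables $\theta$ for $G$ such that $\Delta_k(Q,Q_\theta)\le\varepsilon$ with probability at least $2/3$.

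Our algorithm addresses the repair problem, which makes no assumption on the data. Our lower bound addresses the easier learning problem.

## 5 Approximation algorithm for networks of bounded treewidth

Assume that the moral graph has treewidth at most $w$, and put $R=r^{w+1}$. In this section and Appendix A, constants depend only on $r$, $w$ and $k$.

Dynamic programming does not apply directly, because polynomially many itemsets can cross each separator. We will replace their constraints by a bounded list. The difficulty is that losing even a constant factor at each replacement would make the final error grow with $m$.

### 5.1 Messages

We use a rooted binary tree whose leaves are the attributes. For a node $t$, let $Z_t$ be the set of leaves below it. Let $S_t$ consist of the attributes that occur both in the family of a member of $Z_t$ and in the family of a non-member.

We can ensure that $|S_t|\le w+1$. To do so, compute a tree decomposition (Bodlaender 1996), attach each attribute as a leaf to a bag containing its family, and make the tree binary.

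For an itemset $C$ on $Z_t$, the *message* $\phi_t(C)$ is obtained by multiplying $\prod_{v\in Z_t}\theta_v$ by the indicator of $C$, and summing out those of its arguments that are not in $S_t$. It is a vector indexed by the values of $S_t$. We pad it with zeros to length $R$. If $t$ has children $s$ and $s'$, then

$$\phi_t(C\cup C')=\mu_t\big(\phi_s(C),\phi_{s'}(C')\big).\tag{1}$$

Here $\mu_t$ is a bilinear map with coefficients in $\{0,1\}$ that does not depend on $\theta$. Each pair of input coordinates contributes to at most one output coordinate. At the root, the first coordinate of $\phi_t(C)$ is $Q_\theta(C)$.

### 5.2 Requirements and plans

Let $\mathcal C_t^j$ be the set of itemsets on $Z_t$ with exactly $j$ items. We use a formal symbol $\bot$, with $C\cup\bot=\bot$ and $P(\bot)=0$.

**Definition 3** A *requirement of order $j$* at $t$, for $1\le j\le k$, is a pair $(b,D)$. Here $b\in\mathbb R^R$, and $D$ is either $\bot$ or an itemset outside $Z_t$ with at most $k-j$ items. Its *residual* under given tables is

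$$\max_{C\in\mathcal C_t^j}\big|\langle b,\phi_t(C)\rangle-P(C\cup D)\big|,$$

or zero if $\mathcal C_t^j$ is empty.

The residual depends only on the tables below $t$. Fix a tolerance $\delta\in(0,1]$, and put

$$L=R+2kR^2,\qquad \Lambda=3^L .$$

A *plan* assigns a table to every leaf. To every node $t$ it assigns a vector $e_t$ and, for each order, an ordered list of at most $R$ requirements. It must obey the following rules.

- At the root, each list consists of the single requirement $((1,0,\dots,0),\emptyset)$.
- At a leaf, $e_t=\phi_t(\emptyset)$ and every requirement has residual at most $\delta$.
- At a node $t$ with children $s,s'$, we have $e_t=\mu_t(e_s,e_{s'})$. The lists of the children arise by the three steps below.

For a requirement $(b,D)$ of order $j$ at $t$, define the matrix $B$ by $x^{\mathsf T}By=\langle b,\mu_t(x,y)\rangle$.

**Inherit.** The requirement passes to $s$ as $(Be_{s'},D)$ and to $s'$ as $(B^{\mathsf T}e_s,D)$. It keeps its order and its position in the list.

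**Split.** This step is performed for each requirement at $t$ and each $1\le h<j$ such that $\mathcal C_s^h$ and $\mathcal C_{s'}^{j-h}$ are nonempty. Write $g(u,v)=P(u\cup v\cup D)$. For $p,q=1,\dots,R$, the plan supplies

$$u_p\in\mathcal C_s^h\cup\{\bot\},\qquad v_q\in\mathcal C_{s'}^{j-h},\qquad x_p,d_p,y_q\in\mathbb R^R,$$

which satisfy:

- (S1) For every $v\in\mathcal C_{s'}^{j-h}$ there is $c\in[-1,1]^R$ with $|g(u,v)-\sum_qc_q\,g(u,v_q)|\le(R+1)\delta$ for all $u\in\mathcal C_s^h$.
- (S2) $\sum_px_pd_p^{\mathsf T}=\delta\cdot\mathrm{Id}$.
- (S3) $|\langle x_p,y_q\rangle-g(u_p,v_q)|\le\delta$ for all $p,q$.

The requirements $(y_q,D\cup v_q)$ and $(d_p,\bot)$ are appended to the list of order $h$ at $s$. The requirements $(B^{\mathsf T}x_p,D\cup u_p)$ are appended to the list of order $j-h$ at $s'$. After all splits, each list has length at most $L$.

**Prune.** While a list $(b_1,D_1),(b_2,D_2),\dots$ has more than $R$ entries, one entry $i$ is deleted, and the later entries move forward by one position. The plan supplies coefficients $\lambda_l$, for $l\ne i$, such that:

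- (P1) $|\lambda_l|\le\Lambda^{i-l}$.
- (P2) $b_i=\sum_l\lambda_lb_l$.
- (P3) $|P(C\cup D_i)-\sum_l\lambda_lP(C\cup D_l)|\le\Lambda^i\delta$ for every itemset $C$ to which the list refers.

All real numbers in a plan must have absolute value at most $\max(R^{2k},\Lambda^L)$.

Condition (P1) is what prevents errors from accumulating. A deleted requirement may depend heavily on older entries, but only lightly on younger ones.

### 5.3 The algorithm

Let $\xi=c_0\delta^2/m^2$ for a sufficiently small constant $c_0$. An *approximate plan* has all its real numbers on a grid whose spacing is the reciprocal of an integer and a small constant multiple of $\xi$. Each scalar equation or inequality above may be violated by at most $\xi$. The exceptions are (S1) and (P1), which must hold exactly, and the tables, which must be exact conditional distributions.

The algorithm RepairTables tries $\delta=1,\frac12,\frac14,\dots$, down to a sufficiently small constant multiple of $\varepsilon$. For each value it searches for an approximate plan by dynamic programming over the tree. It returns the tables found for the smallest successful value.

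**Theorem 1** *For all $r,w,k$ there is a constant $K$ with the following property. Let $G$ have domains of size at most $r$ and a moral graph of treewidth at most $w$. Let $P$ be any distribution on any subset of the attributes, and let $0<\varepsilon<1$. RepairTables runs in time polynomial in the input size and $1/\varepsilon$, and returns tables $\theta$ with*

$$\Delta_k(P,Q_\theta)\le K\cdot\mathrm{OPT}_k(G,P)+\varepsilon .$$

The proof is in Appendix A. If the returned tables still have error $E$, then every choice of tables has error at least $(E-\varepsilon)/K$. The user then has a proof that the structure is at fault.

## 6 Hardness for planar networks

We hide a solution of an NP-hard problem in rarely used rows of the tables. The records will reveal nothing about it. Nevertheless, any tables with nearly correct pairwise marginals will contain an almost complete solution.

We use the PCP theorem in the following form (Arora et al. 1998). There is $\rho>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $\rho$ of the clauses.

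### 6.1 Proofs that can be partly opened

Fix an integer $\tau\ge1$ and a power of two $p>3\tau$. A *challenge* is a triple $\kappa\in\{1,\dots,p\}^3$. A *proof* for a formula consists of the following binary *symbols*:

- shares $x_{v,1},\dots,x_{v,p}$ for each variable $v$;
- a mask $y_{c,\{\kappa,\lambda\}}$ for each clause $c$ and each unordered pair of distinct challenges.

The proof *encodes* the assignment $v\mapsto\bigoplus_ix_{v,i}$.

Suppose that literal number $a$ of clause $c$ involves the variable $v$. Let $f_{c,a,i}=x_{v,i}$, except that $f_{c,a,1}$ is complemented when the literal is positive. Then $\bigoplus_if_{c,a,i}=1$ exactly when the literal is false. For $\kappa=(i,j,l)$, the *test* $(c,\kappa)$ is the equation

$$f_{c,1,i}\,f_{c,2,j}\,f_{c,3,l}=\bigoplus_{\lambda\ne\kappa}y_{c,\{\kappa,\lambda\}}.\tag{2}$$

A proof is *valid* if it passes all tests. The challenge $\kappa$ *opens* all shares with index $i$, $j$ or $l$, and all masks whose pair contains $\kappa$.

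### 6.2 The network

The roots are independent fair bits. Of these, $3\log_2p$ form a challenge, and $\ell$ form a *seed* with $M=2^\ell$ possible values. The network stores one proof $\pi^z$ for each seed value $z$. All other attributes are deterministic functions of their parents.

For each symbol $\sigma$, a NAND circuit of constant size computes from the challenge the bit $q_\sigma$, which says whether $\sigma$ is opened. A *lookup* then computes

$$E_{\sigma,z}=q_\sigma\wedge[\text{seed}=z],\qquad H_{\sigma,z}=E_{\sigma,z}\wedge\pi^z_\sigma,\qquad A_\sigma=\bigvee_zH_{\sigma,z}.$$

The attribute $H_{\sigma,z}$ has the single parent $E_{\sigma,z}$, and $\pi^z_\sigma$ is an entry of its table. This entry is used with probability at most $1/M$. Nothing else depends on the stored proofs.

Finally, for each test a NAND circuit of constant size computes a bit $F_{c,\kappa}$. It equals one when the challenge is $\kappa$ and the values $A_\sigma$ violate (2). Appendix B shows how to make the network planar.

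**Theorem 2** *Let $\alpha,\beta\ge0$ and $\alpha+\beta<1$. There is $\varepsilon>0$ such that, unless NP = RP, no randomized polynomial-time algorithm performs the following task.*

*The input is a structure $G$ on $m$ binary attributes, together with $\lfloor m^\alpha\rfloor$ independent complete records from an unknown network $Q$ with structure $G$. The structure is planar, with in-degree at most two and total degree at most three. The output is a network $Q'$ on the same attributes, with at most $m^\beta$ edges outside $G$, such that $\Delta_2(Q,Q')\le\varepsilon$ with probability at least $1/2$.*

## 7 The dichotomy

**Theorem 3** *Fix $k,r,d\ge2$ and a minor-closed class $\mathcal G$ of graphs. Consider the learning problem for structures with skeleton in $\mathcal G$, in-degree at most $d$ and domains of size at most $r$.*

*(a) With unlimited time, $O(\varepsilon^{-2}\log m)$ records suffice.*

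*(b) If $\mathcal G$ has bounded treewidth, then $O(\varepsilon^{-2}\log m)$ records suffice in time polynomial in $m$ and $1/\varepsilon$.*

*(c) Otherwise, unless NP = RP, for every $\alpha<1$ there is $\varepsilon>0$ for which $m^\alpha$ records do not suffice in polynomial time.*

*Proof* Let $P$ be the empirical distribution. There are at most $(mr+1)^k$ itemsets to consider. By Hoeffding's inequality, $O(\gamma^{-2}\log m)$ records give $\Delta_k(P,Q)\le\gamma$ with probability at least $2/3$. In that case $\mathrm{OPT}_k(G,P)\le\gamma$. Optimal tables are then within $2\gamma$ of $Q$, which proves (a).

For (b), take a tree decomposition of the skeleton and add to each bag the parents of its members. This gives a decomposition of the moral graph whose bags are at most $d+1$ times as large. Theorem 1 yields tables within $(K+1)\gamma+\varepsilon/2$ of $Q$. Take $\gamma=\varepsilon/(2K+2)$.

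For (c), a minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour 1986). Apply Theorem 2 with $\beta=0$. ∎

The exponent in (c) is optimal, by the $\tilde O(m/\varepsilon^2)$ upper bound of Sect. 2.1. The lower bound also applies to the repair problem and to the discovery process.

**Corollary 1** *Assume NP ≠ RP, and consider the structures of Theorem 2.*

*(a) For each $0\le c<1/2$ there is $\varepsilon>0$ such that no polynomial-time algorithm for the repair problem always achieves error $m^c\,\mathrm{OPT}_2+\varepsilon$.*

*(b) Let $\alpha>0$, $\beta\ge0$ and $\alpha+\beta<1$. There is $\varepsilon>0$ such that no polynomial-time procedure, given the true structure and $\lfloor m^\alpha\rfloor$ records, can guarantee with probability $2/3$ to remove all $\varepsilon$-interesting sets of at most two attributes by changing tables and adding at most $m^\beta$ edges.*

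*Proof* With probability $1-o(1)$, the empirical distribution of $\lfloor m^\alpha\rfloor$ records is within $O(m^{-\alpha/2}\sqrt{\log m})$ of $Q$ in $\Delta_2$. Take $\varepsilon$ to be half the constant of Theorem 2. Either algorithm would then perform the task of that theorem for large $m$. For (a), use $2c<\alpha<1$ and $\beta=0$. ∎

## 8 Conclusions

We asked whether the tables of a given network can be fitted to the criterion by which pattern mining judges them. For fixed itemset size, domain size and moral treewidth, they can, up to a constant factor and an additive $\varepsilon$. For planar structures the task is hard unless NP = RP, even with clean complete data, until the number of records is almost linear in the number of attributes. Rare parent configurations cause no statistical obstacle here, but they do cause a computational one.

Two questions remain. One is whether the exponent of the running time in Theorem 1 can be made independent of the treewidth. The other is to classify families of directed structures, since Theorem 3 restricts only the skeleton and the in-degree.

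## Appendix A: Proof of Theorem 1

We first show that an approximate plan exists whenever $\delta\ge\mathrm{OPT}_k$. We then show that the tables of every approximate plan have error $O(\delta)$. Vector norms are maximum norms.

### A.1 A plan exists

For a node $t$ below or equal to a node $a$, let $T_{a,t}$ be the linear map that carries a message from $t$ to $a$ by (1), using the empty itemset at every sibling on the way.

**Lemma 1** *For any tables, all entries of $\phi_t(C)$ and of $T_{a,t}$ lie in $[0,1]$.*

*Proof* For any $U\subseteq Z$ and any fixed values outside $U$, the sum of $\prod_{v\in U}\theta_v$ over the values of $U$ is one. This follows by summing in reverse topological order.

Every attribute summed out in $\phi_t(C)$ belongs to $Z_t$, since any other argument of the product lies in $S_t$. So each entry is a partial sum of the above kind with $U=Z_t$.

Similarly, a nonzero entry of $T_{a,t}$ is a sum of $\prod_{v\in Z_a\setminus Z_t}\theta_v$ with the values of $S_a\cup S_t$ fixed. Every attribute summed out belongs to $Z_a\setminus Z_t$. ∎

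We use the maximum-volume principle. Every finite set in $\mathbb R^R$ contains a basis of its span in which each member of the set has coefficients in $[-1,1]$. To see this, take a basis of maximum volume and apply Cramer's rule.

**Lemma 2** *If $\delta\ge\mathrm{OPT}_k(G,P)$, then an approximate plan exists.*

*Proof* Use optimal tables, and put $e_t=\phi_t(\emptyset)$. We construct the lists from the root downwards. We maintain that every requirement has residual at most $\delta$, and that the vector of a requirement of order $j$ has norm at most $H_j=R^{2(k-j)+1}$. Both statements hold at the root.

*Inherit.* By (1), this step does not increase residuals. A vector $b$ created at $a$ reaches $t$ as $T_{a,t}^{\mathsf T}b$. By Lemma 1, its norm is at most $R\|b\|$, however long the path is. It therefore suffices that new vectors of order $h$ have norm at most $H_h/R$.

*Split.* Put $X(u)=\phi_s(u)$ and $Y(v)=B\phi_{s'}(v)$. Then

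$$|\langle X(u),Y(v)\rangle-g(u,v)|\le\delta,\qquad\|Y(v)\|\le RH_j.\tag{3}$$

Choose $y_q=Y(v_q)$ by the maximum-volume principle, adding arbitrary further $v_q$ to reach $R$ of them. Then (3) gives (S1).

Apply the principle also to the set consisting of all $X(u)$ and of the unit vectors multiplied by $\delta/(RH_j)$. This gives a basis $x_1,\dots,x_R$ of $\mathbb R^R$. Put $u_p=u$ if $x_p$ was chosen as $X(u)$, and $u_p=\bot$ otherwise. Let $d_1,\dots,d_R$ be $\delta$ times the dual basis. Then (S2) holds.

By (3) and the choice of scale, $|\langle x_p,Y(v)\rangle-g(u_p,v)|\le\delta$ for every $v$. This gives (S3), and it bounds the residual of $(B^{\mathsf T}x_p,D\cup u_p)$. The residual of $(y_q,D\cup v_q)$ is bounded by (3). The residual of $(d_p,\bot)$ is at most $\delta$, because each $X(u)$ has coefficients in $[-1,1]$.

The scaled unit vectors also have coefficients in $[-1,1]$, so $\|d_p\|\le RH_j$. The vectors $y_q$ and $B^{\mathsf T}x_p$ obey the same bound. Since $RH_j=H_{j-1}/R$, this is the bound required.

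*Prune.* More than $R$ vectors satisfy a nontrivial relation $\sum_lc_lb_l=0$. Delete an index $i$ that maximizes $|c_i|\Lambda^i$, and put $\lambda_l=-c_l/c_i$. Then (P1) and (P2) hold. All residuals are at most $\delta$, so the left side of (P3) is at most

$$\Big(1+\sum_l|\lambda_l|\Big)\delta\le L\Lambda^{i-1}\delta\le\Lambda^i\delta .$$

This completes an exact plan. Round its numbers to the grid, rounding the $\lambda_l$ towards zero and keeping each table row a distribution. Condition (S1) involves no rounded number, and (P1) is preserved. Every other scalar condition is given by a polynomial of bounded degree, with bounded coefficients, in boundedly many bounded variables. It is thus violated by at most $\xi$. ∎

### A.2 Every approximate plan has good tables

Fix an approximate plan. Messages and residuals now refer to its tables.

**Lemma 3** *For every node $t$, $\|e_t-\phi_t(\emptyset)\|\le4Rm\xi$.*

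*Proof* Put $f_t=e_t-\phi_t(\emptyset)$. At an inner node,

$$f_t=\mu_t(f_s,\phi_{s'}(\emptyset))+\mu_t(\phi_s(\emptyset),f_{s'})+n_t,\qquad\|n_t\|\le\xi+R^2\|f_s\|\,\|f_{s'}\|.$$

At a leaf, put $n_t=f_t$, so that $\|n_t\|\le\xi$. Unrolling gives $f_a=\sum_tT_{a,t}n_t$, where $t$ ranges over the subtree of $a$.

Suppose that the claim holds strictly below $a$. Since $16R^4m^2\xi\le1$, all these $n_t$ have norm at most $2\xi$. There are fewer than $2m$ of them, so Lemma 1 gives the claim at $a$. ∎

Give position $i$ of a list the weight $\psi_i=(3\Lambda)^i$. Call a list *$W$-good* if, for each $i$, its entry in position $i$ has residual at most $W\psi_i\delta$. The next lemma says that pruning loses nothing.

**Lemma 4** *Let $W\ge1$. If a list is $W$-good after a deletion, it was $W$-good before it.*

*Proof* Surviving entries have a position at least as large before the deletion as after it, so their bounds hold.

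Let $i$ be the deleted position. By (P1), the residuals of the other entries, multiplied by $|\lambda_l|$, sum to at most

$$W\delta\Big(\sum_{l<i}\Lambda^{i-l}\psi_l+\sum_{i<l\le L}\Lambda^{i-l}\psi_{l-1}\Big)\le W\delta\Lambda^i\Big(\frac{3^i-3}{2}+\frac{3^L}{2\Lambda}\Big)\le\frac{W\psi_i\delta}{2}.$$

By (P2) and (P3), the residual of entry $i$ exceeds this sum by at most $\Lambda^i\delta+O(\xi)$. This excess is at most $\psi_i\delta/3+O(\xi)\le\psi_i\delta/2$. ∎

**Lemma 5** *There is a constant $c_1\ge1$ with the following property. Suppose that the requirements created by a split have residuals at most $W\delta$ at $s$ and at most $W'\delta$ at $s'$, where $W,W'\ge1$. Then for all $u\in\mathcal C_s^h$ and $v\in\mathcal C_{s'}^{j-h}$,*

$$|\langle b,\phi_t(u\cup v)\rangle-g(u,v)|\le c_1WW'\delta .$$

*Proof* Put $X=\phi_s(u)$, $Y=B\phi_{s'}(v)$ and $z_p=\langle d_p,X\rangle/\delta$. The requirements $(d_p,\bot)$ give $|z_p|=O(W)$. By (S2), $X=\sum_pz_px_p+O(\xi/\delta)$, and $\xi/\delta\le\delta$.

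Let $c$ be the vector that (S1) provides for $v$. The inequality in (S1) also holds trivially for $u=\bot$. Writing $\approx$ for equality up to $O(WW'\delta)$, we obtain

$$\begin{aligned}
\langle X,Y\rangle&\approx\sum_pz_p\langle x_p,Y\rangle\approx\sum_pz_p\,g(u_p,v)\approx\sum_{p,q}z_pc_q\,g(u_p,v_q)\\
&\approx\sum_qc_q\langle X,y_q\rangle\approx\sum_qc_q\,g(u,v_q)\approx g(u,v).
\end{aligned}$$

The six steps use, in turn, the expansion of $X$, the requirements at $s'$, (S1), (S3) with the expansion of $X$, the requirements $(y_q,D\cup v_q)$, and (S1). By (1), $\langle X,Y\rangle=\langle b,\phi_t(u\cup v)\rangle$. ∎

**Lemma 6** *Put $A=4c_1\psi_L^2$. At a node of height $\nu$, the list of order $j$ is $(1+\nu/m)A^{j-1}$-good.*

*Proof* We use induction on the height, which is less than $m$. At a leaf all residuals are at most $\delta+\xi\le\psi_1\delta$.

At an inner node, Lemma 4 extends the induction hypothesis to the lists of the children before pruning. Consider the requirement of order $j$ in position $i$, and an itemset $C\in\mathcal C_t^j$.

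Suppose that $C$ lies below one child. The inherited requirement has the same position $i$. By Lemma 3, the errors of the two requirements on $C$ differ by $O(m\xi)\le\delta/m$. The increase of $1+\nu/m$ covers this difference.

Otherwise $C$ has $h$ items below $s$ and $j-h$ below $s'$, with $0<h<j$. Lemma 5 applies with $W=2A^{h-1}\psi_L$ and $W'=2A^{j-h-1}\psi_L$. It bounds the error by $A^{j-1}\delta$. ∎

At the root, Lemma 6 gives

$$\Delta_k(P,Q_\theta)\le K_0\delta,\qquad K_0=2A^{k-1}\psi_1.\tag{4}$$

### A.3 Running time and conclusion

The *state* of a node consists of $e_t$ and its lists. It comprises boundedly many grid numbers and itemsets, so there are $(m/\delta)^{O(1)}$ states. The same bound holds for the choices of a table at a leaf, and for the auxiliary data at an inner node.

Each condition involves one node and its children, and can be checked in polynomial time. For (S1), this takes one linear program for each $v$. Working upwards, we record which states extend to an approximate plan on their subtree. This finds an approximate plan whenever one exists.

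Stop halving at the first $\delta\le\varepsilon/K_0$. By Lemma 2, the smallest successful value is at most $\max(2\,\mathrm{OPT}_k,\varepsilon/K_0)$. Equation (4) now proves Theorem 1 with $K=2K_0$. ∎

## Appendix B: Proof of Theorem 2

Let $n$ be the size of the formula. Constants may depend on $p$.

### B.1 Opened symbols can be simulated

**Lemma 7** *(a) If a proof passes all tests of a clause, its encoded assignment satisfies that clause.*

*(b) Fix a satisfying assignment, and choose a uniformly random valid proof that encodes it. For any set $J$ of at most $\tau$ challenges, the symbols opened by $J$ can be sampled in polynomial time from the formula and $J$ alone.*

*Proof* Sum (2) over all $\kappa$. Every mask occurs twice, so the right sides sum to zero. The left sides sum to the indicator that the clause is false. This proves (a).

For (b), regard the masks of a clause as labels on the edges of the complete graph on the challenges. The tests prescribe a parity at each vertex. On a connected graph, such a system is solvable exactly when the prescribed parities sum to zero, and the number of solutions does not then depend on them. Hence the shares are uniform subject to encoding the assignment. At most $3\tau<p$ shares of each variable are opened, so the opened shares are independent fair bits.

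Now fix all shares. Take any labels on the edges meeting $J$ that satisfy the tests in $J$. They extend to a full solution, because the remaining vertices form a connected graph whose remaining parities sum to zero.

The opened masks are therefore uniform on the solutions of the tests in $J$, independently for each clause. These tests involve only opened symbols. The simulator draws the opened shares, and then a uniform solution of this linear system. ∎

### B.2 A planar layout

**Lemma 8** *The network of Sect. 6.2 can be realized, with additional deterministic attributes, on a planar structure $G_0$ of in-degree at most two and total degree at most three. The structure has at most $n^{O(1)}M\ell^2$ nodes and is efficiently constructible from the formula and $\ell$. It contains a seed part and pairwise disjoint boxes, one for each symbol, such that:*

*(a) the challenge bits are roots, and lie outside the seed part and the boxes;*

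*(b) no edge enters the seed part;*

*(c) the box of $\sigma$ contains $q_\sigma$ and $A_\sigma$, and each of its nodes other than $q_\sigma$ has all its parents in that box or in the seed part.*

*Proof* Implement fan-out by trees of copy nodes. Place the boxes side by side in a horizontal strip.

Above the strip, draw the seed bits and the wires that deliver them to the top of each box, with all edges directed downwards. This is the seed part.

Put $q_\sigma$ at the lower left corner of its box, and $A_\sigma$ at the lower right corner. Inside the box, the seed, $q_\sigma$ and a running disjunction travel from left to right through $M$ stages. Stage $z$ computes $E_{\sigma,z}$ and $H_{\sigma,z}$. It needs $O(\ell)$ edges and $O(\ell^2)$ crossings.

Draw everything else below the strip, with edges directed from left to right. The challenge bits and the inner gates of the circuits for the $q_\sigma$ lie to the left of all boxes. The circuits for the $F_{c,\kappa}$ lie to their right.

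Replace each crossing of two wires carrying $a$ and $b$ by the standard planar crossover (Goldschlager 1977). It computes $c=a\oplus b$, and then $a\oplus c=b$ and $b\oplus c=a$. With copy nodes, it has degree at most three. The directions of the drawing ensure that no cycle arises. Crossings occur only inside the seed part, inside one box, or below the strip, so (a)–(c) hold. ∎

Write $Q_\pi$ for the network on $G_0$ that stores the proofs $\pi=(\pi^z)_z$.

### B.3 Accurate tables yield a good assignment

**Lemma 9** *There are $\varepsilon>0$, depending only on $p$ and $\rho$, and a randomized polynomial-time procedure that maps any network $Q'$ on $G_0$ to an assignment, with the following property. If $\Delta_2(Q',Q_\pi)\le\varepsilon$ for some family $\pi$ of valid proofs, then with probability at least $1/2$ the assignment falsifies less than a fraction $\rho$ of the clauses.*

*Proof* Draw an independent outcome for every row of every table of $Q'$. Evaluating the nodes in topological order with these outcomes gives a sample from $Q'$.

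Let $\tilde\pi_\sigma$ be the value that $A_\sigma$ takes with the same outcomes when $q_\sigma$ is forced to one. The procedure returns the assignment encoded by $\tilde\pi$.

By Lemma 8, $\tilde\pi$ depends only on outcomes in the seed part and the boxes. It is thus independent of the challenge. Moreover, $A_\sigma=\tilde\pi_\sigma$ whenever $q_\sigma=1$.

Next we show that pairwise marginals enforce the gates. Suppose that $V=\mathrm{NAND}(X,Y)$ always holds under $Q_\pi$. The attributes $X$ and $Y$ need not be the parents of $V$ in $G_0$. Under $Q'$, the events $\{V=0,X=0\}$ and $\{V=0,Y=0\}$ each have probability at most $\varepsilon$. Also,

$$Q'(V=0)\ge Q_\pi(X=Y=1)-\varepsilon\ge Q'(X=Y=1)-2\varepsilon .$$

It follows that $Q'(X=Y=V=1)\le4\varepsilon$. So the gate is violated with probability at most $6\varepsilon$. Since the stored proofs are valid, we also have $Q'(F_{c,\kappa}=1)\le\varepsilon$.

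Fix a test $(c,\kappa)$. Consider the gates in the circuit for $F_{c,\kappa}$, and in the circuits for those $q_\sigma$ whose symbols occur in the test. Their number is at most a constant $\Gamma$. If the challenge is $\kappa$ and $\tilde\pi$ fails the test, then one of these gates is violated or $F_{c,\kappa}=1$. This event therefore has probability at most $(6\Gamma+1)\varepsilon$.

The challenge bits are roots, so they are independent under $Q'$. For $\varepsilon\le1/4$, each challenge has probability at least $4^{-3\log_2p}=p^{-6}$. By independence,

$$\Pr[\tilde\pi\text{ fails }(c,\kappa)]\le p^6(6\Gamma+1)\varepsilon .$$

By Lemma 7(a), the expected fraction of falsified clauses is at most $p^9(6\Gamma+1)\varepsilon$. Choose $\varepsilon$ so that this is at most $\rho/3$. Markov's inequality gives success probability at least $2/3$, which leaves room for sampling with finite precision. ∎

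### B.4 The reduction

Define $\eta>0$ by $\alpha/(1-\beta)=1-3\eta$. Choose $\tau$ with $\eta\tau\ge1+2/(1-\beta)$, and then $p$ and $\varepsilon$ as above. Suppose that an algorithm performs the task of Theorem 2 with this $\varepsilon$.

Given a formula, let $\ell$ be a sufficiently large constant multiple of $\log n$. Then, for large $n$, the number $m_0$ of nodes of $G_0$ is at most $M^{1+\eta}$. Let $G$ consist of $u=\lfloor m_0^{\beta/(1-\beta)}\rfloor+1$ disjoint copies of $G_0$, and put $m=um_0$. The size $m$ is polynomial in $n$, and for large $n$,

$$u>m^\beta,\qquad m\le2M^{(1+\eta)/(1-\beta)},\qquad N:=\lfloor m^\alpha\rfloor\le M^{1-\eta}.$$

We generate $N$ records without knowing a satisfying assignment. For each record and each copy, draw a uniform challenge and a uniform seed. Reject the formula if some seed occurs more than $\tau$ times in one copy. This has probability at most

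$$uM(N/M)^{\tau+1}=o(1).$$

Otherwise, for each copy and each seed that occurs in it, use Lemma 7(b) to sample the symbols opened by the accompanying challenges. These symbols determine the complete records, because $q_\sigma=0$ makes every $H_{\sigma,z}$ zero.

Run the supposed algorithm on $G$ and these records, and reject if it does not return a network of the required form within its time bound. Since $u>m^\beta$, some copy contains the head of no new edge. The output restricted to that copy is a network on $G_0$. Apply Lemma 9 to it, and accept if the resulting assignment falsifies less than a fraction $\rho$ of the clauses.

If every assignment falsifies at least a fraction $\rho$ of the clauses, we never accept.

Suppose instead that the formula is satisfiable. Consider the experiment that stores, for every copy and seed, an independent uniform valid proof of one fixed satisfying assignment, and then draws $N$ independent records from the resulting network. By Lemma 7(b), our database is within total variation $o(1)$ of the database in this experiment.

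In the experiment, the algorithm succeeds with probability at least $1/2$ for every choice of stored proofs. When it does, Lemma 9 succeeds with probability at least $1/2$. We therefore accept with probability at least $1/4-o(1)$. By the PCP theorem, NP = RP. ∎
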